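# On the Synchronization Needed by Non-stopping Flying Carriers to Hold a Cable-Suspended Load at Rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much synchronization non-stopping carriers need to hold a rigid load in static equilibrium. The cables are massless, inextensible, taut and attached at distinct points. Each carrier flies a closed path that is not a great circle about its attachment point. The carriers are divided into teams with separate clocks, and the load must be balanced whatever the clocks read. We find the largest possible number of clocks for every number $n$ of carriers and every placement of the attachment points. For a generic placement it is one for $n=3$ and $n=4$, two for $n=5$, and $n$ for $n\ge6$. Whenever six or more carriers can hold the load at all, they can do so with no synchronization, while five can do so only if the attachment points are aligned. On special placements, which we characterize, four carriers can fly as two unsynchronized pairs, although neither pair could hold the load alone. Stability and aerodynamics are not addressed.

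## I. Introduction

Tethered fixed-wing aircraft have been proposed for lifting loads because they fly more efficiently than multirotors [6]. They cannot hover, so a load that must stay still has to be held by carriers that keep moving.

Gabellieri and Franchi [1] showed that three such carriers can keep the pose of a rigid load constant, and that one or two cannot. The construction was extended to $n\ge3$ carriers through Hamiltonian cycles in [2]. It was recast in [3] as the immersion of a circle into the manifold of admissible forces. Feedback was added in [4], and cables of variable length in [5].

The constructions in [1]–[3] and [5] drive all carriers by one phase variable, so all the aircraft must stay in step. This is a demanding requirement for vehicles with a narrow range of airspeeds. Simulations with five carriers in [5] show that delaying one of them degrades the pose. To our knowledge, nobody has asked whether the common clock is necessary, or whether better paths would make timing irrelevant.

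We answer this question for the cable model of [1], with distinct attachment points and closed paths other than great circles. Suppose that the attachment points are not aligned and that synchronized non-stop flight is possible. We prove that:

1. three carriers always need a common clock;
2. four carriers need one too, except on an explicit family of placements that allow two independent pairs;
3. five carriers can always use two clocks, and can use three only on a cross-shaped placement;
4. six or more carriers need no synchronization, whereas with five or fewer no choice of paths tolerates small timing errors of every carrier.

We also settle the case of aligned attachment points.

Two ingredients come from the statics of cable robots. Equilibrium is a linear dependence between the cable lines and the line of gravity [7], [8]. Six independent taut cables hold a platform with tensions that adapt to their directions, as in the RoboCrane [9], and this classical mechanism underlies the positive part of item 4. The use of ellipses in a space of forces is taken from [1]–[3]. The new contributions are the impossibility results, the constructions with four and five carriers, and the classification over all placements.

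Sec. II sets up the problem and Sec. III solves it. Sec. IV gives two explicit examples, and Sec. V lists what remains open.

## II. Problem Statement

### A. Mathematical background

The load has mass $m_L$ and is at rest with its center of mass at the origin. Cable $i$ has length $L_i$ and is attached at the *anchor* $B_i$, whose position is $b_i\in\mathbb R^3$. The anchors are distinct. If the cable has direction $q_i\in S^2$ and tension $T_i>0$, the carrier is at $b_i+L_iq_i$ and the force on the load is $f_i=T_iq_i$.

Define
$$G_if=(f,\;b_i\times f),\qquad V_i=\operatorname{im}G_i\subset\mathbb R^6,\qquad W=(m_Lg\,e_3,\;0).$$
An *equilibrium* is a point $f=(f_1,\dots,f_n)$ of the affine space given by
$$\textstyle\sum_i G_if_i=W. \tag{1}$$
It is *taut* if every $f_i\ne0$.

The *plumb line* $\Gamma$ is the vertical line through the center of mass. A line is *neutral* if it is coplanar with $\Gamma$, that is, if gravity has no moment about it. A *chord* is a line through two anchors. We use three elementary properties.

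**(P1)** The moment about $B_i$, namely $M_i(F,\tau)=\tau-b_i\times F$, maps $\mathbb R^6$ onto $\mathbb R^3$ with kernel $V_i$. We have $M_iG_jf=(b_j-b_i)\times f$. Also, $W\in V_i$ if and only if $B_i\in\Gamma$.

**(P2)** For $i\ne j$, the space $V_i\cap V_j$ is one-dimensional and consists of the forces along the chord $B_iB_j$. The sum $U_{ij}=V_i+V_j$ is the hyperplane of wrenches with no moment about this chord. It contains $V_k$ if and only if $B_k$ is on the chord. It contains $W$ if and only if the chord is neutral.

**(P3)** If $|J|\ge2$, then $\mathbb RW+\sum_{j\in J}V_j=\mathbb R^6$ unless the anchors indexed by $J$ lie on a neutral line.

We put $U=\sum_iV_i$ and $d=\dim U$. For $n\ge2$, we have $d=5$ if the anchors are all aligned and $d=6$ otherwise.

### B. Holding the load with independent clocks

A *loop* is a $2\pi$-periodic $C^1$ map $q:\mathbb R\to S^2$ with $q'\neq0$ whose image is not contained in a great circle. A regular closed curve contained in a great circle covers all of it. The last condition is therefore automatic for a carrier that stays higher than its anchor.

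A *splitting* is a partition of the carriers into teams $I_1,\dots,I_k$. A carrier that forms a team by itself is *solo*.

**Problem 1 (static equilibrium with independent clocks).** Call a splitting *feasible* if there are loops $q_1,\dots,q_n$ such that, for all phases $s_1,\dots,s_k$, some tensions $T_i>0$ satisfy
$$\sum_{a=1}^k\ \sum_{i\in I_a}T_i\,G_iq_i(s_a)=W. \tag{2}$$
Find the largest number $\kappa$ of teams in a feasible splitting, with $\kappa=0$ if there is none.

In a feasible splitting, team $a$ may follow any time law $s_a(t)$ whose derivative has a positive lower bound. Its carriers' speeds then have a positive lower bound too, and rest remains a solution of the load dynamics. Merging teams preserves feasibility.

We say that a splitting is feasible *near* an equilibrium $f$ if the loops, and tensions continuous in the phases, can be chosen to keep the forces in any prescribed neighborhood of $f$. Such flights inherit the open properties of a taut equilibrium, such as upward cables, disjoint cables and strict tension limits.

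*Remark 1.* Suppose that the load is balanced along a single flight $s_a=\psi_at$, $t\ge0$, with rationally independent frequencies and with tensions between fixed positive bounds. By Kronecker's theorem the phases are dense in the torus, so (2) is solvable for all phases. Feasibility is thus already needed for one flight with unrelated frequencies.

*Remark 2.* The carriers prescribe their positions, and the tensions are constraint reactions that may depend on all phases. If each $T_i$ depended only on its own team's phase, each team would exert a constant wrench $H$. A team $\{1\}$ or $\{1,2\}$ would then give $V_1\subset\mathbb RH$ or $V_1\subset\mathbb RH+V_2$, and both are impossible. Small teams therefore cannot be found by assigning a force trajectory to each carrier.

## III. Synchronization Analysis

We begin with two tools for proving infeasibility. Phases are taken modulo $2\pi$. A set of phases is *thin for carrier $i$* if $q_i$ maps it into a finite union of proper linear subspaces of $\mathbb R^3$. Finite sets are thin, and so are finite unions of thin sets.

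**Lemma 1.** A loop takes each value at finitely many phases. If a set is thin for carrier $i$, the wrenches $G_iq_i(s)$ with $s$ outside that set span $V_i$.

*Proof.* The first claim follows from $q_i'\ne0$ and compactness. If the second fails, the whole loop lies in finitely many distinct great circles. It visits their intersection points at finitely many phases, and between those phases it stays on one circle. The continuous vector $q_i\times q_i'/\|q_i'\|$ is then locally constant off a finite set, hence constant. So the loop lies in one great circle, which is excluded. ∎

**Lemma 2.** Suppose that carrier $i$ is solo in a feasible splitting. At all phases, the span $S$ of the $n$ cable wrenches contains $W$ and $V_i$.

*Proof.* By (2), $W\in S$. Change the phase of carrier $i$ alone, to any value $s$. Since $T_i>0$, equation (2) expresses $G_iq_i(s)$ through $W$ and the unchanged wrenches. Thus $G_iq_i(s)\in S$ for every $s$, and these vectors span $V_i$. ∎

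For the constructions, *generic* means outside a proper algebraic subset of the affine space under consideration. A lower bound on the rank of a polynomial matrix holds generically once it holds at one point. We use Rado's theorem in the following form [10], [11]. For subspaces $E_1,\dots,E_N$ of a finite-dimensional real vector space and generic $x_j\in E_j$,
$$\dim\operatorname{span}(x_1,\dots,x_N)=\min_{J\subset\{1,\dots,N\}}\Big(\dim\sum_{j\in J}E_j+N-|J|\Big). \tag{3}$$

**Lemma 3.** Give each team $a$ a finite-dimensional vector space $Y_a$, a point $y_a^0\in Y_a$, and surjective linear maps $A_i:Y_a\to\mathbb R^3$ for $i\in I_a$. Suppose that the forces $f_i=A_iy_a^0$ form a taut equilibrium. Suppose also that, near $y^0=(y_1^0,\dots,y_k^0)$, there are continuous functions $\sigma_i$ with
$$\sigma_i(y^0)=1,\qquad \sum_a\sum_{i\in I_a}\sigma_i(y)\,G_iA_iy_a=W. \tag{4}$$
Then the splitting is feasible near $f$.

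Such functions exist if the $n$ wrenches $G_iA_iy_a$ are independent at $y^0$ and, together with $W$, are dependent at every nearby $y$.

*Proof.* For generic $u_a,v_a\in Y_a$, the vectors $f_i,A_iu_a,A_iv_a$ are independent for every $i\in I_a$. Put
$$y_a(s)=y_a^0+\varepsilon(u_a\cos s+v_a\sin s).$$
Then $A_iy_a(s)$ traces a nondegenerate ellipse in an affine plane that misses the origin, so its normalization is a loop. For small $\varepsilon$, the tensions $T_i=\sigma_i\|A_iy_a\|$ are positive and solve (2). The forces tend uniformly to $f$ as $\varepsilon\to0$.

Under the last hypothesis, $W$ is a unique combination of the $n$ wrenches, and its coefficients are continuous. ∎

**Lemma 4.** Let $W,G_2f_2,\dots,G_nf_n$ be a basis of a space $Z\supset V_1$. Suppose that the moments about $B_1$ of any $n-1$ of these vectors span $M_1Z$. After multiplying $f_2,\dots,f_n$ by nonzero scalars, one can complete them to an equilibrium whose $n$ cable wrenches are independent.

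*Proof.* If $Z'$ is spanned by $n-1$ basis vectors, then $V_1+Z'=Z$, so $V_1\not\subset Z'$. A generic vector of $V_1$ therefore has all its coordinates nonzero in this basis. Solve the resulting relation for $W$. ∎

Call the load *admissible* if $n\ge3$, no neutral line contains exactly $n-1$ anchors, and, when the anchors are all aligned, their line is neutral. For three non-aligned anchors this is the hypothesis of [1]. The next proposition is essentially the existence result of [1]–[3], stated with the exact condition.

**Proposition 1.** We have $\kappa\ge1$ if and only if the load is admissible. In that case the splitting with one team is feasible near every equilibrium. Moreover, at a generic equilibrium each $f_i$ avoids any prescribed proper subspace of $\mathbb R^3$.

*Proof.* By (P2) and (P3), admissibility is equivalent to
$$W\in U,\qquad V_i\subset\mathbb RW+\sum_{j\ne i}V_j\quad\text{for all }i. \tag{5}$$
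Equation (2) and Lemma 1 imply (5).

Conversely, assume (5). Equilibria exist, and they span the space $Y$ of those $f$ for which $\sum_iG_if_i=c(f)W$ with $c(f)\in\mathbb R$. By (5), each projection $f\mapsto f_i$ maps $Y$ onto $\mathbb R^3$. This proves the last claim and shows that taut equilibria are dense. Apply Lemma 3 with $\sigma_i=1/c$. ∎

**From now on the load is admissible.** We write $\ell_i=G_if_i$ for the wrenches at an equilibrium and $\ell_i(s)=G_iq_i(s)$ along a loop. For moments about $B_1$ we put
$$c_j=b_j-b_1,\qquad \mu_0=M_1W,\qquad \mu_j(s)=c_j\times q_j(s).$$
By Lemma 1, each $\mu_j$ with $j\ge2$ vanishes at finitely many phases, and its values outside a thin set span $c_j^\perp$.

### A. 3-carrier case

**Fact 1.** For $n=3$, we have $\kappa=1$.

*Proof.* A splitting with several teams has a solo carrier, say carrier 1. Lemma 2 gives $S=V_1$. Then $q_2$ is always parallel to $c_2$, which is impossible. ∎

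So no choice of paths removes the common clock from the three-carrier flights of [1].

### B. 4-carrier case

**Fact 2.** If $n=4$ and the anchors are not aligned, no feasible splitting has a solo carrier.

*Proof.* Let carrier 1 be solo and merge the others. By Lemma 2, $\dim M_1S\le1$. Outside a finite set of phases, $\mu_2,\mu_3,\mu_4$ are therefore nonzero and parallel. Hence $\mu_2$ is orthogonal to $c_2,c_3,c_4$, which are not all parallel. This confines $\mu_2$ to a fixed line, contrary to Lemma 1. ∎

The only splitting left to examine consists of two pairs.

**Fact 3.** Let $n=4$. Suppose that the chords $B_1B_2$ and $B_3B_4$ are neutral and that no anchor lies on $\Gamma$. Then the splitting $\{1,2\},\{3,4\}$ is feasible near every equilibrium. If the anchors are not aligned, these conditions are also necessary for its feasibility.

*Proof of sufficiency.* Take a generic equilibrium and put $H=\ell_1+\ell_2$. The space
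$$E=\operatorname{span}(W,H)=\operatorname{span}(W,\ell_3+\ell_4)$$
lies in $U_{12}\cap U_{34}$. The space $V_2+\mathbb RW$ has dimension four, so it does not contain $V_1$. By Proposition 1 it does not contain $\ell_1$. Hence $\dim E=2$ and $E\oplus V_2=U_{12}$. In the same way, $E\oplus V_1=U_{12}$ and $E\oplus V_3=E\oplus V_4=U_{34}$.

Let $Y_1=\{(x_1,x_2):G_1x_1+G_2x_2\in E\}$, and define $Y_2$ likewise. The four direct sums show that the projections onto the $x_i$ are surjective. At the equilibrium the two team resultants are $H$ and $W-H$, which form a basis of $E$. Nearby resultants still form a basis, and this gives (4). Lemma 3 and the density of generic equilibria prove the claim.

*Proof of necessity.* A bar denotes the image in $\mathbb R^6/\mathbb RW$. Put
$$P(s)=\operatorname{span}\big(\bar\ell_1(s),\bar\ell_2(s)\big),\qquad Q(r)=\operatorname{span}\big(\bar\ell_3(r),\bar\ell_4(r)\big).$$
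Call a phase *regular* if the corresponding space has dimension two.

At an irregular $s$, we have $\alpha\ell_1(s)+\beta\ell_2(s)\in\mathbb RW$ with $(\alpha,\beta)\neq0$. If $\alpha=0$, then $q_2(s)$ is vertical, which happens at finitely many phases. Otherwise $\ell_1(s)\in V_2+\mathbb RW$. The irregular phases are thus thin for carrier 1, and by symmetry for carrier 2. The regular planes $P(s)$ therefore span $\bar U_{12}$, and likewise the regular $Q(r)$ span $\bar U_{34}$. Both spaces have dimension at least four, and their sum has dimension five.

By (2), every regular $P(s)$ meets every regular $Q(r)$ nontrivially. We claim that all these planes share a line.

Suppose first that there are regular planes with $P\cap P'=0$ and $Q\cap Q'=0$. Then $\bar U_{34}\subset P+P'$ and $\bar U_{12}\subset Q+Q'\subset\bar U_{34}$. This makes $\bar U_{12}+\bar U_{34}$ four-dimensional, a contradiction.

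So we may assume that the regular planes $P(s)$ meet pairwise. Choose two distinct ones, $P$ and $P'$, and put $o=P\cap P'$. Choose a third, $P''\not\subset P+P'$. Since $P''$ meets both $P$ and $P'$, it contains $o$. Any plane $R$ that meets all three also contains $o$, because otherwise all three would lie in the three-dimensional space $R+o$. This proves the claim.

Let $E\subset\mathbb R^6$ be the preimage of $o$, so that $\dim E=2$ and $W\in E$. At each regular $s$, some nontrivial combination $\alpha\ell_1(s)+\beta\ell_2(s)$ lies in $E$.

If $E\subset V_2$, the phases with $\alpha\ne0$ have $\ell_1(s)\in V_2$ and are finite in number. Those with $\alpha=0$ are thin for carrier 2. The whole circle is then thin for carrier 2, which contradicts Lemma 1.

Hence $\dim(E\cap V_2)\le1$, and $\alpha=0$ occurs at finitely many phases. At the other regular phases, $\ell_1(s)\in V_2+(E\cap U_{12})$. Lemma 1 now gives $U_{12}=V_2+(E\cap U_{12})$, which forces $E\subset U_{12}$ and $E\cap V_2=0$. Since $W\in E$, the chord $B_1B_2$ is neutral and $B_2\notin\Gamma$. The other conditions follow by symmetry. ∎

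A fourth carrier thus brings no second clock on a generic load. It does bring one on a uniform horizontal rectangular plate held at its corners.

### C. 5-carrier case

In this subsection $n=5$ and the anchors are not aligned. By admissibility, no neutral line contains four anchors.

**Fact 4.** We have $\kappa\le3$. Equality holds if and only if the anchors can be labeled so that $B_1$ lies on $\Gamma$ and on both chords $B_2B_3$ and $B_4B_5$.

*Proof.* If carriers 1 and 2 were both solo, Lemma 2 would give $S=U_{12}$ at all phases. Every $V_j$ would lie in $U_{12}$, and the anchors would be aligned. A feasible splitting with at least three teams therefore has the form $\{1\},\{2,3\},\{4,5\}$. By Lemma 2,
$$\dim\operatorname{span}\big(\mu_0,\mu_2(s),\mu_3(s),\mu_4(r),\mu_5(r)\big)\le2\quad\text{for all }s,r. \tag{6}$$

Suppose that $c_2$ and $c_3$ are not parallel. If $\mu_2(s)$ and $\mu_3(s)$ are nonzero and dependent, both are parallel to $c_2\times c_3$. The phases where they are dependent are thus thin for both carriers. At every other phase their span contains all the $\mu_4(r)$, so it equals $c_4^\perp$. Lemma 1 gives $c_2^\perp=c_4^\perp=c_3^\perp$, a contradiction.

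Hence $c_2\parallel c_3$, and similarly $c_4\parallel c_5$. These two directions differ because the anchors are not aligned. By (6) and bilinearity, $\mu_0\cdot(x\times y)=0$ for all $x\in c_2^\perp$ and $y\in c_4^\perp$. These cross products span $\mathbb R^3$, so $\mu_0=0$ and $B_1\in\Gamma$.

Conversely, write $b_1=\alpha b_2+(1-\alpha)b_3=\beta b_4+(1-\beta)b_5$, where $\alpha,\beta\notin\{0,1\}$. Take $Y_1=Y_2=Y_3=\mathbb R^3$ and the five forces
$$y_1,\qquad \alpha y_2,\quad(1-\alpha)y_2,\qquad \beta y_3,\quad(1-\beta)y_3.$$
Team $a$ has resultant $G_1y_a$. Choose a basis $y_1^0,y_2^0,y_3^0$ whose sum is $m_Lg\,e_3$. Since $W=G_1(m_Lg\,e_3)$, condition (4) holds and Lemma 3 applies. ∎

The next two constructions show that two clocks are always available. In the first, a pair keeps its resultant in a fixed space of wrenches. The other three carriers move so that, modulo gravity, they can always generate this space by changing their tensions alone.

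**Fact 5.** Suppose that $B_3,B_4,B_5\notin\Gamma$. Suppose also that no neutral line contains $\{B_3,B_4,B_5\}$, or $\{B_1,B_2,B_j\}$ for some $j\ge3$. Then $\{1,2\},\{3,4,5\}$ is feasible near every equilibrium.

*Proof.* Let $j$ range over $3,4,5$ and put $Z=\operatorname{span}(W,\ell_3,\ell_4,\ell_5)$. We first show that a generic equilibrium satisfies:

- (a) $Z+V_i=\mathbb R^6$ for $i=1,\dots,5$;
- (b) $\operatorname{span}(W,\ell_j)\not\subset U_{12}$ for each $j$;
- (c) neither $f_1$ nor $f_2$ is parallel to $c_2$;
- (d) $\ell_1,\dots,\ell_5$ are independent.

Start with generic $f_3,f_4,f_5\in\mathbb R^3$, without imposing (1). For (a), apply $M_i$. Consider the planes $(b_j-b_i)^\perp$ for $j\ne i$, together with the line $\mathbb RM_iW$ if it is nonzero. This family has at least three members, of which at most one is a line. Its sum is $\mathbb R^3$ by (P3). Formula (3) therefore gives rank three, which is (a).

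Let $\eta$ be the moment about the chord $B_1B_2$, so that $\ker\eta=U_{12}$. If the chord is neutral, then $\eta(W)=0$ and all three $\eta(\ell_j)$ are nonzero. If it is not neutral, then $\eta(W)\ne0$ and at least one $\eta(\ell_j)$ is nonzero. In both cases (b) holds. In both cases we can also multiply the $f_j$ by nonzero scalars so that $\eta(W-\sum_j\ell_j)=0$, and then they extend to an equilibrium. Thus (a) and (b) hold at one equilibrium, and hence at a generic one. Proposition 1 gives (c).

By (a), the vectors $W,\ell_4,\ell_5$ are independent modulo $V_3$. So at a generic equilibrium $\dim Z=4$, and each $Z\cap V_i$ is a line. Adding $\lambda c_2$ to $f_1$ and subtracting it from $f_2$ preserves (1) and $Z$. By (c), this puts $\ell_1$ outside $Z$ for all but at most one $\lambda$. The five wrenches then span a space of dimension five, so (d) is generic too.

Fix an equilibrium satisfying (a)–(d). The space $D=Z\cap U_{12}$ has dimension three and contains
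$$H=\ell_1+\ell_2=W-\ell_3-\ell_4-\ell_5.$$
The five subspaces $D\cap V_1$, $D\cap V_2$ and $D\cap\operatorname{span}(W,\ell_j)$ have dimension at most one. None contains $H$, by (c) and the independence of $W,\ell_3,\ell_4,\ell_5$. Choose a plane $K_0\subset D$ that contains $H$ and meets all five trivially.

Put $K=K_0\oplus\mathbb RW\subset Z$. Then $\ell_j\notin K$, while $Z\cap V_j=\mathbb R\ell_j$. Consequently
$$K_0\oplus V_1=K_0\oplus V_2=U_{12},\qquad K\oplus V_j=\mathbb R^6. \tag{7}$$

For the pair, take $Y_1=\{(x_1,x_2):G_1x_1+G_2x_2\in K_0\}$. Its two projections are surjective by (7).

For the triple, take $Y_2=\mathbb R^6/K$ and let $y_2^0$ span $Z/K$. The class of $\ell_j$ is $\gamma_jy_2^0$ with $\gamma_j\ne0$. Define $A_jy$ as the unique $x$ for which $G_jx$ has class $\gamma_jy$. By (7), $A_j$ is an isomorphism, and $A_jy_2^0=f_j$.

For all parameters, $W$, the resultant of the pair and the three wrenches $G_jA_jy$ lie in the preimage of $\mathbb Ry$. This preimage has dimension at most four, so the five cable wrenches and $W$ are dependent. By (d), Lemma 3 applies. ∎

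In the second construction, four cable lines stay coplanar with a moving neutral line through the anchor of a solo carrier.

**Fact 6.** If $B_1\in\Gamma$, or if no chord $B_1B_j$ is neutral, then $\{1\},\{2,3,4,5\}$ is feasible.

*Proof.* Let $j$ range over $2,\dots,5$. In the first case $\mu_0=0$, and admissibility implies that no three of the $c_j$ are parallel. In the second case $\mu_0\cdot c_j\ne0$ for all $j$. In either case we can choose $\nu\in\mu_0^\perp$ outside every subspace spanned by one or two of the $c_j$. The hyperplane
$$Z_\nu=\{w\in\mathbb R^6:\nu\cdot M_1w=0\}$$
contains $W$, $V_1$ and the planes $\Lambda_j=G_j\operatorname{span}(\nu,c_j)$.

We claim that $W$ and generic $\ell_j\in\Lambda_j$ form a basis of $Z_\nu$. By (3), it suffices to show that any $p$ of the spaces $\mathbb RW,\Lambda_2,\dots,\Lambda_5$ have a sum of dimension at least $p$.

For $p\le3$ this holds because the $\Lambda_j$ are distinct planes, by (P2).

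Let $p=4$. If $c_j$ and $c_k$ are not parallel, then $c_k-c_j\notin\operatorname{span}(\nu,c_j)$, so $\Lambda_j\cap\Lambda_k=0$ and we are done. The only other possibility is $\mathbb RW$ together with three planes whose $c_j$ are parallel. We are then in the second case. The wrench $W$ has a moment about the chord $B_1B_j$ and the three planes have none, so the dimension is at least $3+1$.

Let $p=5$. If $B_2,\dots,B_5$ are aligned, their line is not neutral. Then $W\notin\sum_j\Lambda_j$, and the dimension is at least $4+1$. Otherwise, let the linear form $w=(F,\tau)\mapsto v\cdot F+\omega\cdot M_1w$ vanish on every $\Lambda_j$. This means
$$v\cdot c_j=0,\qquad v\cdot\nu+\omega\cdot(c_j\times\nu)=0.$$
If $v\ne0$, the $c_j$ span the plane $v^\perp$, so $v\cdot\nu\ne0$. The second equation then gives a nonzero affine function on that plane vanishing at four non-aligned points, which is impossible. Thus $v=0$, and it follows that $\omega\parallel\nu$. Hence $\sum_j\Lambda_j=Z_\nu$, and the claim is proved.

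The moments about $B_1$ of a generic such basis are $\mu_0$ and nonzero multiples of the $c_j\times\nu$. Any four of them span $\nu^\perp=M_1Z_\nu$. Indeed, non-parallel $c_j,c_k$ give independent moments, and in the second case $\mu_0$ is independent of each $c_j\times\nu$. Lemma 4 now gives an equilibrium with independent wrenches and with
$$f_j=\alpha_j\nu+\beta_j^0c_j,\qquad\alpha_j\ne0.$$

Take $Y_1=\mathbb R^3$ with $A_1$ the identity. Take $Y_2=\mu_0^\perp\times\mathbb R^4$ with $A_j(\nu',\beta)=\alpha_j\nu'+\beta_jc_j$. These maps are surjective. For $\nu'$ near $\nu$, the five cable wrenches and $W$ lie in the hyperplane $Z_{\nu'}$, so Lemma 3 applies. ∎

### D. Six or more carriers

**Fact 7.** Let $n\ge d$. A generic equilibrium has neighborhoods $N_i\subset S^2$ of its cable directions such that every choice of $q_i\in N_i$ is balanced by positive tensions, continuous in the $q_i$. The splitting into $n$ solo carriers is feasible near every equilibrium.

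*Proof.* Delete any one member from the family $\mathbb RW,V_1,\dots,V_n$. By (5), the remaining $n$ spaces have sum $U$. We check that the minimum in (3) is $d$.

A subfamily $J$ containing at most one $V_i$ has a sum of dimension at least $|J|$, so its term is at least $n\ge d$. A proper subfamily containing two of the $V_i$ has a term of at least $5+1$. The full family has term $d$.

For generic $f_i\in\mathbb R^3$, any $n$ of the vectors $W,G_1f_1,\dots,G_nf_n$ therefore span $U$. Each vector is a combination of the others, so a generic linear relation among them has no zero coefficient. Solving it for $W$ gives an equilibrium whose cable wrenches span $U$.

A generic equilibrium is thus taut and has this spanning property. Near its directions, the map $T\mapsto\sum_iT_iG_iq_i$ is onto $U$ and has a right inverse continuous in $q$. Correcting the tensions with this right inverse keeps them positive on a small product of neighborhoods. Any loops inside the $N_i$ solve (2). ∎

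Below this threshold, even small timing errors cannot all be tolerated.

**Fact 8.** Let $n<d$, let $q_1,\dots,q_n$ be any loops, and let $\varepsilon>0$. There are a carrier $i$, a phase $s$ and an offset $|\delta|<\varepsilon$ such that no positive tensions balance the load when carrier $i$ has phase $s+\delta$ and all the others have phase $s$.

*Proof.* Suppose otherwise, and put $S(s)=\operatorname{span}(\ell_1(s),\dots,\ell_n(s))$. As in Lemma 2, $\ell_i(s+\delta)\in S(s)$ for every $i$, every $s$ and every $|\delta|<\varepsilon$. Hence $S(s+\delta)\subset S(s)$, and exchanging the two phases gives equality. So $S$ is constant and contains every $V_i$. This implies $d\le n$. ∎

Facts 1–7 combine into the answer to Problem 1.

**Theorem 1.** For an admissible load with distinct anchors that are not all aligned, the largest number of independent clocks is as follows.

| Carriers | $\kappa$ |
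|---|---|
| $n=3$ | $1$ |
| $n=4$ | $2$ if no anchor is on $\Gamma$ and the anchors split into two pairs with neutral chords; otherwise $1$ |
| $n=5$ | $3$ if, after relabeling, $B_1$ lies on $\Gamma$ and on the chords $B_2B_3$ and $B_4B_5$; otherwise $2$ |
| $n\ge6$ | $n$ |

If $n\ge6$ or no anchor lies on $\Gamma$, some splitting with $\kappa$ teams is feasible near every equilibrium. If no chord is neutral, which is the generic case, the feasible splittings are exactly those with at most $\kappa$ teams.

*Proof.* Proposition 1 and Facts 1–3 settle $n=3,4$, and Fact 7 settles $n\ge6$. For $n=5$, in view of Fact 4, it remains to find two teams. If an anchor is on $\Gamma$, use Fact 6.

Otherwise, consider the neutral lines that contain three anchors. Two of them share at most one anchor, so there are at most two such lines. If there are none, label the anchors arbitrarily. If there is one, choose $B_1$ on it and $B_2$ off it. If there are two, choose $B_1$ on the first only and $B_2$ on the second only. In each case Fact 5 applies.

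If no chord is neutral, Facts 5 and 6 apply to every labeling. The last claim follows from this and from merging teams. ∎

### E. Degenerate situations: aligned anchors

Alignment lowers the threshold for complete independence from six carriers to five.

**Fact 9.** For an admissible load with aligned anchors, $\kappa=1$ if $n=3$ and $\kappa=n$ if $n\ge5$. For $n=4$, we have $\kappa=1$ if the line of the anchors is $\Gamma$, and $\kappa=2$ otherwise.

*Proof.* Facts 1 and 7 cover $n\ne4$. For $n=4$, Lemma 2 excludes two solo carriers, so $\kappa\le2$. If no anchor is on $\Gamma$, Fact 3 gives $\kappa=2$. Two cases remain.

*a) Exactly one anchor, say $B_1$, is on $\Gamma$.* Let $c$ be the direction of the line, which is not vertical, and choose $\nu\notin\operatorname{span}(c,e_3)$. The wrenches $W,G_2\nu,G_3\nu,G_4(\nu+c)$ form a basis of $M_1^{-1}(\mathbb R\,c\times\nu)$. The last three have nonzero moments about $B_1$. Lemma 4 gives an equilibrium with independent wrenches, with scale factors $\alpha_2,\alpha_3,\alpha_4\neq0$.

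Let carrier 1 be solo, with $Y_1=\mathbb R^3$. Give the others the forces $\alpha_2\nu'$, $\alpha_3\nu'$ and $\alpha_4(\nu'+\beta c)$, where $(\nu',\beta)\in\mathbb R^3\times\mathbb R$. The four wrenches and $W$ lie in $M_1^{-1}(\mathbb R\,c\times\nu')$, which has dimension at most four. Lemma 3 applies.

*b) All anchors are on $\Gamma$.* Write $b_i=z_ie_3$ and let $u_i$ be the horizontal part of $q_i$. Equilibrium requires
$$\textstyle\sum_iT_iu_i=0,\qquad\sum_iT_iz_iu_i=0. \tag{8}$$
Suppose that carrier 1 is solo, and fix the phases of the others. By Lemma 2, $u_2,u_3,u_4$ lie on one line. Equation (8) confines $u_1$ to that line, which is impossible.

Now consider two pairs $\{1,2\}$ and $\{3,4\}$, with phases $s$ and $r$. By (8), $u_3(r)$ and $u_4(r)$ are nonzero multiples of
$$\sum_{i=1,2}(z_i-z_4)T_iu_i(s)\qquad\text{and}\qquad\sum_{i=1,2}(z_i-z_3)T_iu_i(s),$$
respectively. Since $u_3$ is not confined to a line, $u_1(s)$ and $u_2(s)$ are always independent.

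Let $\Phi_s$ be the linear map with eigenvectors $u_i(s)$ and eigenvalues $(z_i-z_3)/(z_i-z_4)$ for $i=1,2$. These eigenvalues are distinct and nonzero. For every $r$, the map $\Phi_s$ sends $u_3(r)$ to a nonzero multiple of $u_4(r)$. By Lemma 1, $u_3$ takes three pairwise independent values, so $\Phi_s$ is independent of $s$ up to scale. Then $u_1(s)$ stays on two fixed eigenlines, contrary to Lemma 1. ∎

## IV. Worked Examples

The general constructions use small loops. The following examples, which are exact calculations, show that the loops can be wide.

### A. Two pairs on a rectangular plate

Take a horizontal rectangular plate with anchors $\pm a$ and $\pm b$. Let the cables at $\pm a$ point along $e_3\pm u(s)$, and those at $\pm b$ along $e_3\pm v(r)$. Here $u$ and $v$ are any regular closed horizontal curves satisfying
$$\alpha(s)=e_3\cdot(a\times u(s))>0,\qquad \beta(r)=-e_3\cdot(b\times v(r))>0.$$
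With equal tensions within a pair, each pair exerts only a vertical force and a yaw moment. The two moments have opposite signs. The load is balanced when the vertical force per cable is
$$\frac{m_Lg}{2}\,\frac{\beta}{\alpha+\beta}\ \text{ in the first pair},\qquad \frac{m_Lg}{2}\,\frac{\alpha}{\alpha+\beta}\ \text{ in the second}.$$
Each cable direction may range over an open quarter of the sphere. Leaving cable clearance aside, the pairs can therefore fly circles of any angular radius below $45^\circ$, at unrelated constant speeds.

### B. Six solo carriers on a triangular plate

Take a horizontal equilateral plate centered at the origin. Let $\rho_k$ and $\theta_k=e_3\times\rho_k$ be the radial and tangential unit vectors at vertex $k$, numbered counterclockwise modulo 3. To begin with, attach two cables at each vertex, with directions
$$e_3+x_k^\pm\rho_k+y_k^\pm\theta_k,\qquad \tfrac12\le x_k^\pm\le1,\qquad \tfrac13\le\pm y_k^\pm\le\tfrac56. \tag{9}$$

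Each vertex must carry a third of the weight. Write its total force as $\frac{m_Lg}{3}(e_3+x_k\rho_k+y_k\theta_k)$. The remaining equilibrium equations are
$$y_k=(x_{k-1}-x_{k+1})/\sqrt3. \tag{10}$$
The point $(x_k,y_k)$ lies on the line through $(x_k^-,y_k^-)$ and $(x_k^+,y_k^+)$. Both tensions are positive exactly when it lies strictly between these two points.

On that line, $x_k$ is an affine function of $y_k$ with slope at most $3/4$ in absolute value. The right side of (10) is thus a contraction in the maximum norm, with constant at most $\sqrt3/2$. It maps the cube $|y_k|\le1/3$ into the smaller cube $|y_k|\le1/(2\sqrt3)$. The tensions are therefore unique and positive throughout (9), and uniqueness shows that the six wrenches are independent.

By compactness, this remains true when the two anchors at each vertex are moved apart by $\pm\varepsilon\theta_k$ for small $\varepsilon>0$. The cables then lie over six disjoint open sectors of $60^\circ$, so they never touch.

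The direction $(0.73,\pm0.57,1)$ makes angles with the four faces of (9) whose sines are approximately $0.151$, $0.140$, $0.165$ and $0.148$. All exceed $\sin8^\circ\approx0.139$. With cables of 200 m, each carrier can thus fly a circle of radius 27 m in either sense and at its own speed.

## V. Conclusions and Future Work

For taut, massless and inextensible cables at distinct anchors, and closed paths other than great circles, we determined the largest number of independent clocks compatible with a static load. On a generic load, three or four carriers must all stay in step and five can form two teams. From six carriers on, timing can be made irrelevant. All exceptional placements were identified.

These results concern the existence of equilibria. Their stability, the aircraft dynamics and the error caused by cable elasticity remain to be studied. By Remark 2, exact rest with teams of one or two on fixed paths does depend on inextensibility. We also leave open the case of frequencies that are pairwise incommensurable but rationally dependent, such as $\psi_1$, $\psi_2$, $\psi_1+\psi_2$ and $\psi_1-\psi_2$ for four carriers.

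## References

[1] C. Gabellieri and A. Franchi, "On the existence of static equilibria of a cable-suspended load with non-stopping flying carriers," arXiv:2402.19315, 2024.

[2] C. Gabellieri, Y. Shen, M. Paolucci, and A. Franchi, "Cyclic nullspace coordination: Perpetual flight of aerial carriers for static suspension," arXiv:2503.03481, 2025.

[3] P. van Goor, C. Gabellieri, and A. Franchi, "The geometry of coordinated trajectories for non-stop flying carriers holding a cable-suspended load," arXiv:2603.17225, 2026.

[4] S. Girardello, G. Michieletto, A. Cenedese, A. Franchi, and C. Gabellieri, "Trajectory control of the suspended load pose using non-stopping flying carriers," arXiv:2510.11413, 2025.

[5] A. Franchi, A. Landi, and C. Gabellieri, "Aerial non-stop trajectories preserving the equilibrium of loads suspended by variable-length cables," arXiv:2609.12922, 2026.

[6] P. Williams and W. Ockels, "Dynamics of towed payload system using multiple fixed-wing aircraft," *J. Guidance, Control, and Dynamics*, vol. 32, no. 6, pp. 1766–1780, 2009.

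[7] N. Michael, J. Fink, and V. Kumar, "Cooperative manipulation and transportation with aerial robots," *Autonomous Robots*, vol. 30, pp. 73–86, 2011.

[8] M. Carricato and J.-P. Merlet, "Stability analysis of underconstrained cable-driven parallel robots," *IEEE Trans. Robotics*, vol. 29, no. 1, pp. 288–296, 2013.

[9] J. Albus, R. Bostelman, and N. Dagalakis, "The NIST RoboCrane," *J. Robotic Systems*, vol. 10, no. 5, pp. 709–724, 1993.

[10] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, pp. 83–89, 1942.

[11] H. Perfect, "A generalization of Rado's theorem on independent transversals," *Proc. Cambridge Philos. Soc.*, vol. 66, pp. 513–515, 1969.
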